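# Almost Linear Time Approximation of L1-regularized Linear Classification with Lipschitz Losses on Normalized Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

For L1-regularized linear classification, known bounds on the number of passes over the data involve the size of the solution, the norms of the feature columns, or a condition number. These quantities can grow polynomially with the number of instances. We remove all of them. Suppose that every instance has length at most one and that the loss is nonnegative, convex and 1-Lipschitz, as the logistic and hinge losses are. We give a randomized algorithm that reaches relative error $\epsilon$ in time $((1+C/\epsilon)\cdot\mathrm{nnz})^{1+o(1)}$, where $C$ is the weight of the loss and nnz is the number of non-zero data entries. For fixed $C$ and $\epsilon$, training therefore takes almost linear time on every such data set. The result is asymptotic, and it does not cover the squared hinge loss.

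**Keywords:** L1 regularization, linear classification, logistic regression, support vector machines, variance reduction, computational complexity

## 1. Introduction

Let $x_1,\dots,x_l\in R^n$ be instances with labels $y_i\in\{-1,+1\}$. An L1-regularized linear classifier is a solution of

$$\min_w\quad f(w)\equiv\|w\|_1+C\sum_{i=1}^l\xi(y_iw^Tx_i),\tag{1}$$

where $C>0$. Our main examples are the logistic loss $\xi(s)=\log(1+e^{-s})$ and the hinge loss $\xi(s)=\max(1-s,0)$. We write $w^*$ for a minimizer and $f^*$ for the optimal value.

Yuan et al. (2010) asked which method solves (1) fastest on large sparse data. Their documents were scaled to unit length, and they measured the time needed to reduce $(f(w)-f^*)/f^*$. Cross validation chose $C=4$ for logistic regression on four of their five document sets, whose sizes range from about 72,000 to 677,000 instances. The regime of interest is thus unit-length instances, fixed $C$, fixed relative error, and growing data.

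With L2 regularization, logistic regression needs only logarithmically many passes in this regime (Shalev-Shwartz and Zhang, 2013). That result relies on strong convexity, which (1) lacks. To our knowledge, every earlier guarantee for (1) allows the time to exceed the input size by a polynomial factor. We show that no such factor is necessary.

### 1.1 Main Results

Let nnz be the number of non-zero data entries. We assume that no instance or feature is identically zero, so $l,n\le\mathrm{nnz}$. Operations on real numbers, random draws and evaluations of a loss have unit cost. Below, $c$ is an absolute constant.

**Theorem 1** *Assume that $\|x_i\|_2\le1$ for all $i$ and that $\xi$ is nonnegative, convex and 1-Lipschitz. Let $0<\epsilon\le1$ and $Z=(1+C/\epsilon)\,\mathrm{nnz}$. A randomized algorithm runs in time $O(Ze^{c\sqrt{\log Z}})$ and, with probability at least $0.99$, returns $w$ with $f(w)\le(1+\epsilon)f^*$.*

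Nothing is assumed about feature frequencies, correlations, margins or the sparsity of $w^*$. Theorem 1 follows from a result for general sums

$$F(w)\equiv\sum_{i=1}^m\phi_i(a_i^Tw),\qquad 0<\|a_i\|_2\le1.\tag{2}$$

We call $a_i$ a *row* and let $N_i$ be its number of non-zero entries. Every variable is assumed to occur in some row.

**Theorem 2** *Let each $\phi_i$ be convex and $\omega_i$-Lipschitz, with $\omega_i$ known. Suppose that we are given $\epsilon>0$ and $R>0$ such that $F$ has a minimizer $u$ with $\|u\|_1\le R$. Let $Z=\sum_i(1+\omega_i/\epsilon)N_i$. A randomized algorithm runs in time $O(Ze^{c\sqrt{\log Z}})$ and, with probability at least $0.99$, returns $w$ with $F(w)\le F(u)+\epsilon R$.*

### 1.2 Organization and Notation

Section 2 reviews earlier bounds. Section 3 describes the method, Section 4 proves its convergence, and Section 5 bounds its cost. Section 6 deduces Theorems 1 and 2 and treats the bias term. Section 7 concludes. Four lemmas are proved in the appendices.

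We use the following indices throughout.

| Index | Meaning |
|---|---|
| $i$ | row |
| $j$ | feature, with unit vector $e_j$ |
| $t$ | iteration |
| $v$, $d$ | node of a tree of iterations, and its depth |
| $\tau$ | term (Section 3.3) |

The 2-norm is written $\|\cdot\|$, and $\psi^*$ is the convex conjugate of $\psi$. The $j$th column of the data matrix is $X_{:,j}$.

## 2. A Survey of Existing Methods

### 2.1 Decomposition Methods

Coordinate descent performed best on document data in Yuan et al. (2010), and its descendant newGLMNET (Yuan et al., 2012) remains competitive (Raff and Holt, 2026). Sublinear rates for coordinate descent depend on a weighted 2-norm of $w^*$ (Shalev-Shwartz and Tewari, 2011; Fercoq and Richtárik, 2015). Linear rates depend on error-bound constants of the data (Wang and Lin, 2014).

### 2.2 Other First-order Methods

Accelerated variance reduction (Allen-Zhu, 2018) removes the dependence on column norms, but keeps $\|w^*\|$. Area convexity (Sherman, 2017; Jambulapati and Tian, 2023) does the opposite. Recent algorithms for the hard-margin problem depend polynomially on the inverse margin (Karmarkar et al., 2026).

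Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) consider convex functions that are Lipschitz in the 2-norm. They show that $T$ subgradients give error $1/T$ over the unit 1-norm ball, up to logarithms. For (2), each subgradient costs a full pass. Theorem 2 achieves nearly the same scaling with single rows in place of full subgradients.

### 2.3 Methods Using Linear Algebra or Sampling

With the hinge loss, (1) is a linear program. Interior point methods solve it to high accuracy in time about $ln+n^{2.5}$ (van den Brand et al., 2021). Almost linear time is known for programs with network structure (Chen et al., 2022). Leverage scores improve the variance-reduction bound for least squares and for losses with nearly constant curvature (Agarwal et al., 2020), but a condition number remains.

Alishahi et al. (2026) show that about $Cl/\epsilon^2$ sampled instances are sufficient to preserve $f$ within a factor $1\pm\epsilon$, and that this sample size is optimal for general distributions. For fixed $C$, it is no smaller than the data set.

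### 2.4 Strengths and Weaknesses of Existing Bounds

Table 1 lists the leading terms in the number of passes.

| Method | Loss | Passes |
|---|---|---|
| Accelerated coordinate descent | logistic | $\big(C\sum_j\Vert X_{:,j}\Vert^2(w_j^*)^2/(\epsilon f^*)\big)^{1/2}$ |
| Accelerated variance reduction | logistic | $\big(C\Vert w^*\Vert^2/(\epsilon f^*)\big)^{1/2}$ |
| Accelerated variance reduction | hinge | $C\sqrt l\,\Vert w^*\Vert/(\epsilon f^*)$ |
| Area convexity | hinge | $C\max_j\Vert X_{:,j}\Vert_1/\epsilon$ |
| Theorem 1 | both | $(1+C/\epsilon)Z^{o(1)}$ |

Table 1: Passes sufficient for relative error $\epsilon$, with logarithmic factors omitted.

The earlier bounds can be large even for very sparse data. Take the hinge loss, $C=1$, and $4n$ positive copies of each instance $(e_j-e_{j-1})/2$, where $e_0=0$. Then $w_j^*=2j$ and $f^*=n(n+1)$. For fixed $\epsilon$, the two earlier hinge-loss bounds are of order $l^{1/4}$ and $l^{1/2}$ passes. This example becomes easy once duplicates are merged, but Theorem 1 needs no such structure.

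### 2.5 Ideas Used in This Paper

We nest the accelerated scheme of Nesterov (2005), in the contracting form of Doikov and Nesterov (2020); see also Lan (2016). Our gradient estimator is a nested form of variance reduction (Johnson and Zhang, 2013; Zhou et al., 2018). Adding curvature along observed rows is suggested by the online Newton step (Hazan et al., 2007) and by online row sampling (Cohen et al., 2016). The hierarchy of samples resembles recursive preconditioning (Spielman and Teng, 2014). Growing step sizes appear in parameter-free learning (Orabona and Pál, 2016; Ivgi et al., 2023), and lazy sparse updates appear in Langford et al. (2009).

The new ingredient is a damping mechanism that absorbs the sampling noise at every time scale. Its analysis bounds the noise separately on each coordinate and each retained row. This is what allows the error to depend on the 1-norm of the solution.

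## 3. A Multilevel Method with Adaptive Damping

The iterations are the leaves of a tree. Each node corrects the gradient estimate of its parent by sampling, and deeper nodes use smaller samples. The resulting noise would spoil an ordinary accelerated method. We therefore retain some of the rows that cause it and add a small Huber penalty along each of them. These penalties are themselves handled by sampling at the deeper levels.

### 3.1 Normalization and Smoothing

Until Section 6, we consider (2) under the assumptions

$$\omega_i\ge1,\qquad\|u\|_1\le1,\qquad H\equiv\sum_i\omega_iN_i\ \text{ exceeds a large absolute constant.}\tag{3}$$

In particular, $m,n\le H$. The parameters are

$$\rho=\big\lceil2^{\sqrt{\log_2H}}\big\rceil,\quad M=2\rho,\quad L=\lceil\log_\rho H\rceil+15,\quad\iota=\rho^{-9},\quad\mu=\rho^{-14}.$$

The notation $\tilde O(\cdot)$ hides fixed powers of $\log H$. Thus $L=\tilde O(1)$, $2^L=O(\rho)$, and $\tilde O(1/\rho)\to0$ as $H\to\infty$.

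Let $\sigma_i=N_i/H$, and let $\psi_i(s)$ be the average of $\phi_i$ over $[s-\sigma_i,s+\sigma_i]$. Then $\psi_i$ is convex and

$$\psi_i'(s)=\frac{\phi_i(s+\sigma_i)-\phi_i(s-\sigma_i)}{2\sigma_i}.$$

This derivative is bounded by $\omega_i$ and is $(\omega_i/\sigma_i)$-Lipschitz. Because $\sum_i\omega_i\sigma_i=1$, the function $\tilde F(w)\equiv\sum_i\psi_i(a_i^Tw)$ satisfies $F\le\tilde F\le F+1$.

### 3.2 Nested Acceleration

For $1\le k\le M$, set $\lambda_k=2k/(M(M+1))$ and $A_k=\lambda_1+\dots+\lambda_k$, with $A_0=0$. Then $A_M=1$ and

$$\lambda_k\le\frac1\rho,\qquad\frac{\lambda_k^2}{A_k}\le\frac1{\rho^2},\qquad\lambda_1\le\frac1{2\rho^2};\qquad\lambda_k\le2\lambda_{k-1},\quad A_k\le3A_{k-1}\quad(k\ge2).\tag{4}$$

Take the complete $M$-ary tree of depth $L$, and number its leaves $t=1,\dots,T$ from left to right. Here $T=M^L\le H\rho^{O(1)}$. We identify a node $v$ with its interval of leaves. Its depth is $d(v)$, its parent is $v^-$, and its children are $v_1,\dots,v_M$.

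Define weights by $\pi_{\rm root}=1$ and $\pi_{v_k}=\lambda_k\pi_v$. To *draw a leaf from $v$* means to choose $t\in v$ with probability $\pi_t/\pi_v$. The mean and variance under this distribution are written $\langle\cdot\rangle_v$ and $\mathrm{Var}_v$. The symbol $E$ is reserved for expectation over the algorithm's random choices.

Leaf $t$ produces a vector $z_t$, with $z_0=0$. Put $\bar z_v=\langle z\rangle_v$. The output is $\bar z_{\rm root}$. Derivatives are evaluated at the points

$$\zeta_{t,t}=z_{t-1},\qquad\zeta_{v,t}=\frac1{A_k}\Big(\sum_{k'<k}\lambda_{k'}\bar z_{v_{k'}}+\lambda_k\zeta_{v_k,t}\Big)\quad\text{for }t\in v_k.\tag{5}$$

Each $\zeta_{v,t}$ is a convex combination of $z_0,\dots,z_{t-1}$.

### 3.3 Terms and Dampers

A *term* $\tau$ consists of a row $i$, a *home* node $v_\tau$ of depth $d_\tau$, a weight $\omega_\tau$, and a convex function $\psi_\tau$. We require that $|\psi_\tau'|\le\omega_\tau$ and that $\psi_\tau'$ be Lipschitz with constant

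$$\kappa_\tau\equiv\omega_\tau/(\sigma_i\rho^{d_\tau}).$$

For $t\in v_\tau$, define

$$\beta_\tau(t)=\psi_\tau'(a_i^T\zeta_{v_\tau,t}),\qquad\alpha_\tau(t)=\beta_\tau(t)/\pi_{v_\tau}.$$

For all other $t$, including $t=0$, put $\alpha_\tau(t)=0$. If $v\subseteq v_\tau$ has depth $d$, then (4) gives

$$\pi_v|\alpha_\tau(t)|\le b_\tau(d)\equiv\omega_\tau\rho^{d_\tau-d}.$$

There are two kinds of terms.

- The *loss term* of row $i$ has function $\psi_i$ and weight $\omega_i$. Its home is the root.
- For each depth $d\ge1$, we keep a growing set $S_d$ of rows, initially empty. A node of depth $d$ is the home of one *damper* for each current $i\in S_d$. The damper has weight $\mu$ and function

$$\psi_\tau(s)=\mu\,h_\Theta(s-\theta_i-\Theta Q/2),\qquad h_\Theta(s)\equiv\max_{|\gamma|\le1}\big(\gamma s-\Theta\gamma^2/2\big).\tag{6}$$

The scale $\Theta\ge\sigma_i\rho^d$ and the counter $Q\in(-1,1)$ belong to the pair $(i,d)$. They change only between nodes of depth $d$. The *anchor* $\theta_i$ belongs to the row and is set once.

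We measure the total size of the sets by

$$\mathcal M\equiv\sum_d\sum_{i\in S_d}\sigma_i\rho^d.$$

### 3.4 Coordinate Updates

At leaf $t$ we form a gradient estimate $g_t$. Each coordinate of $z_t$ is obtained from the same coordinate of $g_1,\dots,g_t$ by Algorithm 1.

---
**Algorithm 1** Update of one coordinate (the index $j$ is omitted)

1. Start the first *epoch* with step size $s=s_0\equiv2^{-\lceil\log_2H\rceil}$.
2. For $t=1,\dots,T$:
   - For $0\le d\le L$, let $G_d(t)$ be the sum of $g_{t'}$ over those $t'\le t$ that lie both in the current epoch and in the depth-$d$ node containing $t$.
   - Set $z_t=-s\sum_{d=0}^LG_d(t)$.
   - If $s<1$ and $|G_0(t)|\ge1$, double $s$ and start a new epoch at $t+1$.
---

### 3.5 Sampling

Every node has a reference $r(v)$, which is either a leaf or $0$. We set $r(\mathrm{root})=0$. Algorithm 2 visits the children of the root in order and then returns $\bar z_{\rm root}$. Its quantities are defined for all rows and coordinates, but Section 5 shows that few of them need to be computed.

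---
**Algorithm 2** Visiting a node $v$ of depth $d\ge1$

1. If $v$ is a leaf $t$, set $r(v)=t$. Otherwise, if $v$ is a first child, set $r(v)=r(v^-)$. Otherwise, draw the leaf $r(v)$ from the preceding sibling of $v$.
2. For each term whose home is a proper ancestor of $v$, define
$$\Delta_{\tau,v}=\pi_v\big(\alpha_\tau(r(v))-\alpha_\tau(r(v^-))\big).$$
 Let $\Delta_i$ and $b_i$ be the sums of $\Delta_{\tau,v}$ and $b_\tau(d)$ over such terms of row $i$. Define
$$p_i=\begin{cases}1&\text{if }i\in S_d\text{ or }r(v^-)=0,\\ \min(1,2b_i/\iota)&\text{otherwise,}\end{cases}\qquad q_i=\begin{cases}\Delta_i^2/(p_i\iota^2)&\text{if }p_i<1,\\0&\text{otherwise.}\end{cases}$$
3. Add each row $i$ to $S_d$ independently with probability $q_i$. For each added row, set $\Theta=\sigma_i\rho^d$ and $Q=0$, reset $p_i=1$, and choose an anchor if it has none. If $\mu\mathcal M>1$, stop and report failure.
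4. Create the dampers (6) with home $v$.
5. Include each row $i$ in a sample $I$ independently with probability $p_i$. Set $\hat\Delta_v=\sum_{i\in I}\Delta_ia_i/p_i$.
6. If $v$ is a leaf $t$, set $g_t=\pi_t\sum_{v'\ni t,\ v'\ne\rm root}\hat\Delta_{v'}/\pi_{v'}$ and obtain $z_t$ by Algorithm 1. Otherwise, visit $v_1,\dots,v_M$.
7. Draw a leaf $t$ from $v$. For each damper $\tau$ with home $v$, set $Q\leftarrow Q+\beta_\tau(t)/\mu$. If now $|Q|\ge1$, set $\Theta\leftarrow2\Theta$ and $Q\leftarrow0$.
---

If $p_i<1$, then $|\Delta_i|\le2b_i=p_i\iota$. Hence $q_i\le p_i$ and $q_i\le|\Delta_i|/\iota$.

It remains to specify the anchor. When a row first enters any of the sets, its loss term is its only term. Since $\Delta_i\ne0$, the derivative $\psi_i'$ takes different values at $a_i^T\zeta_{{\rm root},r(v)}$ and $a_i^T\zeta_{{\rm root},r(v^-)}$. At some point $\theta_i^\circ$ between them, it equals the mean of these two values. By bisection, we find $\theta_i$ within $1/H$ of such a point.

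Dampers are created only while $\mu\mathcal M\le1$. Because $\mu\sigma_i\rho^L>1$, no damper has a leaf as its home. Moreover, at every node of depth $d$,

$$\sum_iN_ib_i\le\rho^{-d}(H+H)=2H\rho^{-d},\tag{7}$$

where the two contributions come from the loss terms and the dampers.

**Theorem 3** *Under (3), Algorithm 2 returns, with probability at least $1/2$, a point with $F(\bar z_{\rm root})\le F(u)+O(\log H)$. Its expected running time is $H\rho^{O(1)}$, whether or not the assumption on $u$ holds.*

## 4. Convergence

For the analysis, we let a failing run continue. The rows just added remain in $S_d$, but from that moment all $p_i$ equal one and no further dampers are created. We bound both the error of this extended run and its probability of failure.

We first record some crude bounds. By (7), $|\Delta_i|/p_i\le4H$. Thus all $g_t$, $z_t$, $\zeta_{v,t}$ and anchors are bounded by $H^{O(1)}$ on every run.

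The same is true of the scales. Let $\delta=(a_i^T\zeta_{v,t}-\theta_i)/\Theta$ in Step 7. If $|\delta|\le1/2$, that step replaces $Q$ by $Q/2+\delta\in(-1,1)$, and $\Theta$ does not double. Hence each scale doubles $O(\log H)$ times. In particular, events of probability $H^{O(1)}e^{-\Omega(\rho^2)}$ contribute $o(1/\rho)$ to every expectation below.

### 4.1 A Basic Identity

Let $\nu_v=\hat\Delta_v-\sum_i\Delta_ia_i$ be the noise at $v$. Along the path from $v_\tau$ to a leaf $t\in v_\tau$, the quantities $\Delta_{\tau,v}/\pi_v$ telescope to $\alpha_\tau(t)$, because $r(v_\tau)\notin v_\tau$. Writing $a_\tau$ for the row of $\tau$, we obtain

$$\sum_tg_t^T(z_t-u)=\sum_\tau\big\langle\beta_\tau\,a_\tau^T(z-u)\big\rangle_{v_\tau}+\sum_v\nu_v^T(\bar z_v-u).\tag{8}$$

The following lemmas bound the parts of (8). Each error that arises is absorbed by a nonnegative quantity supplied by another part.

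### 4.2 The Coordinate Updates

Fix a coordinate $j$. A *piece* is a nonempty intersection of an epoch and a node, counted once for each such pair. Define

$$\mathcal G_j=\frac12\sum_{\rm pieces}s\Big(\sum_{t\in\rm piece}g_{t,j}\Big)^2,\qquad\mathcal G=\sum_j\mathcal G_j,$$

where $s$ is the step size of the piece's epoch. Let $s_{v,j}$ be the step size at the first leaf of $v$, and let $s_j^{\rm end}$ be the last step size. Call $v$ *regular for $j$* if it lies within one epoch. At each depth, all but $O(\log H)$ nodes are regular.

**Lemma 4** *The following hold on every run.*

*(a)* $\sum_tg_{t,j}(z_{t,j}-u_j)\le-\mathcal G_j/2+O(\log H)\,|u_j|\,(1+\max_t|g_{t,j}|)$.

*(b)* $s_j^{\rm end}\le s_0+4\mathcal G_j$ *and* $\sum_t(z_{t,j}-z_{t-1,j})^2\le\tilde O(1)\,\mathcal G_j$.

*(c) There are numbers $c_{v,j}$, determined before $v$ is visited, such that* $|\bar z_{v,j}-c_{v,j}|\le\tilde O(\rho)(s_0+\mathcal G_j)$ *for every $v$. Moreover, at each depth,*

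$$\sum_{v\ \rm regular}(\bar z_{v,j}-c_{v,j})^2/s_{v,j}\le\tilde O(\rho)\,\mathcal G_j.$$

The proof is in Appendix A.

### 4.3 A Single Term

Besides the decrease of the function value, nested acceleration controls the variation of the derivatives at every time scale. For a term $\tau$ of row $i$ and a node $v\subseteq v_\tau$ of depth $d$, let

$$J_\tau(v)=\frac{\sigma_i\rho^d}{b_\tau(d)}\,\pi_v^2\,\mathrm{Var}_v\,\alpha_\tau,\qquad U_\tau=\frac{\langle\beta_\tau^2\rangle_{v_\tau}}{\kappa_\tau},\qquad D_\tau=U_\tau+\sum_{v\subseteq v_\tau}J_\tau(v).$$

Put $\mathcal D=\sum_\tau D_\tau$.

**Lemma 5** *On every run, each term satisfies*

$$\big\langle\beta_\tau a_\tau^Tz-\psi_\tau^*(\beta_\tau)\big\rangle_{v_\tau}\ge\psi_\tau(a_\tau^T\bar z_{v_\tau})+\frac{D_\tau}{12}-\frac{U_\tau}4-\frac{\kappa_\tau}{2\rho^{2(L-d_\tau)}}\sum_{t\in v_\tau}\|z_t-z_{t-1}\|^2.$$

The proof is in Appendix B.

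### 4.4 The Cost and Benefit of Damping

Let $\beta_i(t)$ denote $\beta_\tau(t)$ for the loss term of row $i$. Define the Bregman divergence

$$B_i(t)=\psi_i(a_i^Tu)+\psi_i^*(\beta_i(t))-\beta_i(t)\,a_i^Tu\ge0.$$

We need three more nonnegative quantities:

$$\mathcal B=\sum_i\langle B_i\rangle_{\rm root},\qquad\mathcal H=\sum_{\rm dampers}\psi_\tau(a_\tau^T\bar z_{v_\tau}),\qquad\mathcal S=\sum_d\sum_{i\in S_d}\Theta_{i,d}^{\rm end}.$$

Here $\Theta^{\rm end}_{i,d}$ is the final scale of the pair $(i,d)$. From now on, $\mathcal M$ also denotes its final value.

The next lemma shows that dampers are few and cheap.

**Lemma 6** *We have $\mu E\mathcal M\le24E\mathcal D/\rho$ and*

$$E\sum_{\rm dampers}\Big(\big\langle\psi_\tau^*(\beta_\tau)-\beta_\tau a_\tau^Tu\big\rangle_{v_\tau}-\frac{U_\tau}4\Big)\ge\frac\mu4E\mathcal S-\tilde O(1/\rho)\,E(1+\mathcal D+\mathcal B).$$

Nevertheless, they absorb the noise.

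**Lemma 7** *We have $E\max_t\|g_t\|=O(1)$ and*

$$-E\sum_v\nu_v^T(\bar z_v-u)\le E\mathcal H+\tilde O(1/\rho)\,E(1+\mathcal G+\mu\mathcal S).$$

The proofs are in Appendices C and D.

### 4.5 The Error Bound of Theorem 3

Sum Lemma 5 over all terms. We have

$$\kappa_\tau\rho^{-2(L-d_\tau)}=b_\tau(L)\rho^{-L}/\sigma_i\le H\rho^{-L}b_\tau(L).$$

By (7), the total coefficient of each $\|z_t-z_{t-1}\|^2$ is therefore at most $H^2\rho^{-2L}\le\rho^{-30}$. By Lemma 4(b), these errors sum to at most $\tilde O(1/\rho)\mathcal G$.

For the loss terms, $\sum U_\tau\le\sum_i\omega_i\sigma_i=1$ and

$$\sum_i\langle\psi_i^*(\beta_i)-\beta_ia_i^Tu\rangle_{\rm root}=\mathcal B-\tilde F(u).$$

Together with Lemma 6, this shows that the first sum on the right of (8) has expectation at least

$$E\Big[\tilde F(\bar z_{\rm root})-\tilde F(u)+\mathcal B+\mathcal H+\frac{\mathcal D}{12}+\frac{\mu\mathcal S}4\Big]-\frac14-\tilde O(1/\rho)\,E(1+\mathcal D+\mathcal B+\mathcal G).$$

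By Lemmas 4(a) and 7 and $\|u\|_1\le1$, the left side of (8) has expectation at most $O(\log H)-E\mathcal G/2$. When Lemma 7 is applied to the noise, $E\mathcal H$ cancels. We are left with

$$E\big[\tilde F(\bar z_{\rm root})-\tilde F(u)\big]+\big(1-\tilde O(1/\rho)\big)E\Big[\mathcal B+\frac{\mathcal D}{12}+\frac{\mu\mathcal S}4+\frac{\mathcal G}2\Big]\le O(\log H).$$

Now $\tilde F(\bar z_{\rm root})-\tilde F(u)\ge F(\bar z_{\rm root})-F(u)-1$, and $u$ minimizes $F$. Hence both $E[F(\bar z_{\rm root})-F(u)]$ and $E\mathcal D$ are $O(\log H)$.

By Lemma 6 and Markov's inequality, the failure $\mu\mathcal M>1$ has probability $\tilde O(1/\rho)\le1/4$. By Markov's inequality again, the error is $O(\log H)$ with probability at least $3/4$. This proves the error bound.

## 5. Implementation and Computational Cost

### 5.1 Drawing the Samples

Group the loss terms into $O(\log H)$ lists, with weights within a factor of two in each list. The dampers of each current ancestor form one more list. A row has at most $L$ terms in Step 2.

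Mark the entries of each list independently with probability $\min(1,2Lb/\iota)$, where $b$ is the largest $b_\tau(d)$ in the list. Geometric skips do this in time proportional to one plus the number of marks. Each row is then marked with a computable probability of at least $\min(1,2b_i/\iota)$, and rejection reduces this probability to $p_i$. Rows for which $p_i=1$ is forced are added directly.

For Step 3, draw a separate sample in the same way. Keep each sampled row that has $p_i<1$ with probability $q_i/p_i$.

At most $LM$ nodes have $r(v^-)=0$, and each of them reads $O(H)$ entries. At any other node of depth $d$, (7) and $\mu\mathcal M\le1$ bound the expected number of entries in the rows examined by

$$\tilde O(1)\,H\rho^{-d}(1/\iota+1/\mu).$$

There are $2^d\rho^d$ nodes of depth $d$. Thus the expected total over all nodes is $H\rho^{O(1)}$. Each anchor needs $O(\log H)$ further evaluations.

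### 5.2 Lazy Evaluation of the Iterates

It remains to show that each examined entry costs $\tilde O(1)$. By (5), a coordinate of $\zeta_{v,t}$ is a known linear combination of $z_{t-1}$ and $O(L)$ prefix sums $\sum_{t'\le t''}\pi_{t'}z_{t'}$. We show how to retrieve these values for any past time.

Fix a coordinate and omit its index. Let $\Pi(t)=\sum_{t'\le t}\pi_{t'}$ and $K(t)=\sum_{t'\le t}g_{t'}$. The ratio $g_t/\pi_t$ changes only on entering or leaving a node whose sample involves this coordinate. Cut the leaves into *segments* at these times and at the ends of epochs. On a segment, $K$ is an affine function of $\Pi$. It is therefore monotone, and the end of an epoch can be found by binary search.

Let $t_d$ be the last leaf before the depth-$d$ node containing $t$. Let $t_{\rm ep}$ be the last leaf before the epoch of $t$. Either is $0$ if there is no such leaf. Then

$$G_d(t)=K(t)-K(\max(t_d,t_{\rm ep})).$$

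While $t$ stays in the same depth-$d$ node as the first leaf of its segment, the subtracted value is constant. For the rest of the segment, it is an affine function of $\Pi(t_d)$.

We precompute the prefix sums of $\pi_t$, $\pi_t\Pi(t)$ and $\pi_t\Pi(t_d)$ in $O(LT)$ time. These tables are shared by all coordinates. For each segment, we store $g_t/\pi_t$, the epoch, and the initial values of $K$ and $\sum\pi_tz_t$. Any past $z_t$ or prefix sum then takes $\tilde O(1)$ time.

The records of a coordinate are extended only when it is accessed. Each sampled entry creates at most two segments, and epochs create $O(n\log H)$ segments in all. The expected running time is therefore $H\rho^{O(1)}$. The minimizer $u$ was not used in this section, so Theorem 3 is proved.

## 6. L1-regularized Logistic Regression and Support Vector Machines

### 6.1 Proof of Theorem 2

Let $k=c_0\log(2Z)$ for a large absolute constant $c_0$. Apply Theorem 3 to the functions $s\mapsto k\phi_i(Rs)/(\epsilon R)$, using the Lipschitz bounds $k(1+\omega_i/\epsilon)$. The minimizer is $u/R$, and $H=kZ$, so (3) holds. In the original units, the error is

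$$O(\log H)\,\epsilon R/k\le\epsilon R.$$

Stop a run when it exceeds four times the bound on its expected time. It still succeeds with probability at least $1/4$. Repeat a constant number of times and return the point with the smallest value of $F$. ∎

### 6.2 Proof of Theorem 1

If $C\|X_{:,j}\|_1\le1$, setting $w_j=0$ never increases $f$. Delete all such features, and treat instances that become zero as constants. At most $\min(1,C)\,\mathrm{nnz}$ features remain.

Now $f$ has the form (2), with rows $y_ix_i$ of weight $C$ and rows $e_j$ of weight one. At accuracy $\epsilon/2$, the parameter of Theorem 2 is $O((1+C/\epsilon)\,\mathrm{nnz})$.

Because the loss is nonnegative, $\|w^*\|_1\le f^*$. Hence any $R\in[f^*,2f^*]$ gives error at most $\epsilon f^*$. By the Lipschitz property,

$$f^*\le f(0)\le f^*-\|w^*\|_1+Cl\|w^*\|_1\le\max(1,Cl)f^*.$$

If $f(0)=0$, return $0$. Otherwise, one of the $O(\log 2Z)$ values $R=2^{-k}f(0)$ with $0\le k\le\log_2\max(1,Cl)$ is suitable. Try all of them and return the best point. The time bound holds for unsuitable values as well. ∎

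This proof allows a different loss for each instance. It therefore also covers L1-regularized least absolute deviation, quantile and Huber regression, with the losses scaled to be 1-Lipschitz.

### 6.3 The Bias Term

Replace $w^Tx_i$ in (1) by $w^Tx_i+b$, where $b$ is not penalized. Suppose that both labels occur and that $\xi$ is the logistic or hinge loss. Then Theorem 1 holds with $Z=(1+C)\,\mathrm{nnz}/\epsilon$.

Indeed, both losses satisfy $\xi(s)\ge-s$. An instance with $y_ib\le0$ therefore has loss at least $|b|-\|w\|_1$. It follows that a minimizer exists and that

$$\|(w^*,b^*)\|_1\le(2+1/C)f^*,\qquad f(0,0)\le(1+(2C+1)l)f^*.$$

Repeat the preceding proof with rows $y_i(x_i,1)/\sqrt2$ of weight $\sqrt2C$. Multiply $R$ by $2+1/C$, and divide the accuracy by the same factor. After features are deleted, $\sum_i\omega_iN_i=O(C\,\mathrm{nnz})$, which gives the stated $Z$.

## 7. Discussions and Conclusions

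For instances of length at most one, fixed $C$ and fixed relative error, L1-regularized logistic regression and hinge-loss SVMs can be trained in time $\mathrm{nnz}^{1+o(1)}$. Frequent features, correlated features and large weights do not force a polynomial number of passes.

The result has several limits. The factor $e^{c\sqrt{\log Z}}$ is very large at present data sizes, and the memory bound is the same as the time bound. We report no experiments and do not claim that Algorithm 2 competes with existing software. The guarantee concerns the objective value, so the output need not be sparse or have the support of $w^*$. The dependence on $1/\epsilon$ is almost linear, so other methods have better bounds at very high accuracy.

Two questions remain. The first is whether the overhead can be made polylogarithmic. The second is whether Theorem 1 holds for the squared hinge loss, which Yuan et al. (2010) also studied. Our sampling probabilities require bounded derivatives, so the present proof does not apply to it.

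## Appendix A. Proof of Lemma 4

We omit the index $j$ on $g$, $z$, $u$, $s$ and $c$.

(a) On a piece with partial sums $G(t)$ and total $G$,

$$\sum_tg_tG(t)=\frac12\Big(G^2+\sum_tg_t^2\Big)\ge\frac{G^2}2.$$

Summing over pieces gives $\sum_tg_tz_t\le-\mathcal G_j$.

There are $O(\log H)$ epochs with $s<1$. In each of them, the total of $g_t$ is at most $1+\max_t|g_t|$ in absolute value. If there is an epoch with $s=1$ and total $G$, then

$$|uG|\le u^2+G^2/4\le|u|+\mathcal G_j/2.$$

These bounds prove (a).

(b) If the step size ever doubled, the intersection of the last completed epoch with the root contributes at least $s^{\rm end}/4$ to $\mathcal G_j$. This proves the first claim.

The difference $z_t-z_{t-1}$ equals $-(L+1)sg_t$ plus one summand for each piece that ends at $t-1$. That summand is the step size of the piece times its total. At most $L+1$ pieces end there, and $\{t\}$ is itself a piece. Since $s\le1$, the Cauchy–Schwarz inequality proves the second claim.

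(c) Let $v$ have depth $d$ and first leaf $t_1$. Define

$$c_v=-s_v\sum_{d'<d}\big(G_{d'}(t_1)-g_{t_1}\big).$$

This number depends only on leaves before $v$.

An interval of leaves within one epoch is a disjoint union of at most $2ML$ nodes, each of which is a piece. The square of the sum of $g_t$ over the interval is thus at most $2ML$ times the sum of the squared totals of these pieces.

If $v$ is regular and $t\in v$, then $z_t-c_v$ is $-s_v$ times a sum of $L+1$ interval sums inside $v$. So $(z_t-c_v)^2/s_v$ is at most $\tilde O(\rho)$ times the part of $\mathcal G_j$ that comes from the subtree of $v$. The same bound holds for the average $\bar z_v$. Summing over the regular nodes of one depth proves the displayed inequality.

For arbitrary $t$ and $v$, the same decomposition bounds $z_t^2$ and $c_v^2$ by $\tilde O(\rho)s^{\rm end}\mathcal G_j$. Part (b) gives the remaining claim. ∎

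## Appendix B. Proof of Lemma 5

Fix $a$ with $\|a\|\le1$. Let $\psi$ be any convex function with a $\kappa$-Lipschitz derivative, let $v$ be a node of depth $d$, and put $\beta_t=\psi'(a^T\zeta_{v,t})$. For $v'\subseteq v$, define

$$J(v')=\kappa^{-1}\rho^{2(d(v')-d)}(\pi_{v'}/\pi_v)^2\,\mathrm{Var}_{v'}\beta.$$

Let $\sum'$ range over the proper descendants of $v$ that are not first children. We prove by induction from the leaves that

$$\langle\beta a^Tz-\psi^*(\beta)\rangle_v\ge\psi(a^T\bar z_v)+\frac16{\sum}'J(v')-\frac{\kappa}{2\rho^{2(L-d)}}\sum_{t\in v}\|z_t-z_{t-1}\|^2.\tag{9}$$

At a leaf, the left side is the tangent of $\psi$ at $a^Tz_{t-1}$, evaluated at $a^Tz_t$. So (9) is the usual smoothness inequality.

At an internal node, let $o_k=A_k^{-1}\sum_{k'\le k}\lambda_{k'}a^T\bar z_{v_{k'}}$, with $o_0=0$. Define

$$\psi_k(s)=A_k\,\psi\big((A_{k-1}o_{k-1}+\lambda_ks)/A_k\big).$$

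By (4), $\psi_k'$ is $(\kappa/\rho^2)$-Lipschitz. For $t\in v_k$, we have

$$\psi_k'(a^T\zeta_{v_k,t})=\lambda_k\beta_t,\qquad\psi_k^*(\lambda_k\beta)=A_k\psi^*(\beta)-A_{k-1}\beta o_{k-1},\qquad\psi_k(a^T\bar z_{v_k})=A_k\psi(o_k).$$

Apply (9) to $\psi_k$ and $v_k$ with the constant $\kappa/\rho^2$. The values $J(v')$ and the coefficient of the last sum are the same as for $\psi$ and $v$. The left side is

$$\lambda_k\langle\beta a^Tz-\psi^*(\beta)\rangle_{v_k}+A_{k-1}\langle\beta o_{k-1}-\psi^*(\beta)\rangle_{v_k}.$$

Convexity and smoothness give $\beta_to-\psi^*(\beta_t)\le\psi(o)-(\beta_t-\psi'(o))^2/(2\kappa)$ for every $o$. Thus the second summand is at most

$$A_{k-1}\psi(o_{k-1})-A_{k-1}\mathrm{Var}_{v_k}\beta/(2\kappa).$$

For $k\ge2$, (4) gives $A_{k-1}\ge\rho^2\lambda_k^2/3$, so the subtracted quantity is at least $J(v_k)/6$. On summing over $k$, the values $A_k\psi(o_k)$ telescope to $\psi(a^T\bar z_v)$. This proves (9).

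For a first child $v'_1$ of $v'$, we have $\lambda_1\mathrm{Var}_{v_1'}\beta\le\mathrm{Var}_{v'}\beta$. Hence $J(v_1')\le\rho^2\lambda_1J(v')\le J(v')/2$, and

$${\sum}'J(v')\ge\frac12\sum_{v'\subseteq v}J(v')-J(v).$$

For a term $\tau$ with $v=v_\tau$, we have $J=J_\tau$ and $J(v)\le U_\tau$. The right side is then at least $D_\tau/2-3U_\tau/2$. Substituting in (9) proves the lemma. ∎

## Appendix C. Proof of Lemma 6

### C.1 The Size of the Sets

Fix a term $\tau$ of row $i$. If it is a damper, condition on the history up to its creation. We claim that

$$E\sum_{v\subsetneq v_\tau}\frac{\sigma_i\rho^{d(v)}}{b_\tau(d(v))}\Delta_{\tau,v}^2\le48\rho^4ED_\tau.\tag{10}$$

The coefficient on the left is proportional to $\rho^{2d(v)}$. Internal first children contribute zero. For any other $v$, the reference $r(v)$ is drawn from a node $V$, which is the preceding sibling or, if $v$ is a leaf, $v$ itself. By (4), $\pi_v\le2\pi_V$. The values of $\alpha_\tau$ on $V$ are determined before this draw.

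*Case 1: $v^-$ is reached from $v_\tau$ by $k\ge0$ steps to first children.* Then $\alpha_\tau(r(v^-))=0$, so

$$E\Delta_{\tau,v}^2=\pi_v^2E\langle\alpha_\tau^2\rangle_V\le2\pi_v\pi_{v_\tau}E\langle\alpha_\tau^2\rangle_{v_\tau}.$$

Over these nodes,

$$\sum_v\rho^{2(d(v)-d_\tau)}\pi_v\le\rho^2\pi_{v_\tau}\sum_{k\ge0}(\rho^2\lambda_1)^k\le2\rho^2\pi_{v_\tau}.$$

They therefore contribute at most $4\rho^2EU_\tau$ to (10).

*Case 2: otherwise.* Then $v^-$ is reached by $k\ge0$ steps to first children from a node $\hat v\subsetneq v_\tau$ that is not a first child. Let $P$ be the parent of $\hat v$, and let $V'$ be its preceding sibling. The reference $r(v^-)$ was drawn from $V'$ after $V'$ was completed, and $\pi_v\le2\pi_{V'}$. Both $V$ and $V'$ lie in $P$. Comparing each reference with the mean of the node from which it was drawn gives

$$\begin{aligned}E\Delta_{\tau,v}^2&\le3\pi_v^2\,E\big[\mathrm{Var}_V\alpha_\tau+\mathrm{Var}_{V'}\alpha_\tau+(\langle\alpha_\tau\rangle_V-\langle\alpha_\tau\rangle_{V'})^2\big]\\&\le6\pi_v^2\Big(\frac{\pi_P}{\pi_V}+\frac{\pi_P}{\pi_{V'}}\Big)E\,\mathrm{Var}_P\alpha_\tau\le24\pi_v\pi_P\,E\,\mathrm{Var}_P\alpha_\tau.\end{aligned}$$

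As in Case 1, the nodes $v$ with a given $P$ satisfy $\sum_v\rho^{2(d(v)-d(P))}\pi_v\le2\rho^4\pi_P$. They contribute at most $48\rho^4EJ_\tau(P)$. This proves (10).

By the Cauchy–Schwarz inequality, at a node $v$ of depth $d$,

$$q_i\le\frac{\Delta_i^2}{2\iota b_i}\le\frac1{2\iota}\sum_\tau\frac{\Delta_{\tau,v}^2}{b_\tau(d)},$$

where the sum is over the terms of row $i$ in Step 2. Therefore $E\mathcal M\le24\rho^4E\mathcal D/\iota$. Since $\mu/\iota=\rho^{-5}$, this is the first claim of the lemma.

### C.2 The Anchors

Suppose that row $i$ has no anchor when $v$ is reached and that $q_i>0$. Let $s_1<s_2$ be the two points that would define its anchor. If $a_i^Tu\ge\theta_i^\circ$, then

$$\int_{s_1}^{a_i^Tu}\big(\psi_i'(s)-\psi_i'(s_1)\big)\,ds\ge\frac{\psi_i'(s_2)-\psi_i'(s_1)}2\,(a_i^Tu-\theta_i^\circ).$$

The left side is $B_i(r(v))$ or $B_i(r(v^-))$. The case $a_i^Tu<\theta_i^\circ$ is symmetric. Since $q_i\le|\Delta_i|/\iota$, we get

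$$q_i\,|a_i^Tu-\theta_i^\circ|\le\frac{2\pi_v}\iota\big(B_i(r(v))+B_i(r(v^-))\big).$$

Put $B_i(0)=0$. The weights of the children of a node sum to the weight of the node. So the sum of the right side over all $v$ is at most $(4/\iota)\sum_v\pi_vB_i(r(v))$.

The leaves contribute $\langle B_i\rangle_{\rm root}$ to $\sum_v\pi_vB_i(r(v))$. A reference drawn from an internal node $V$ serves the next sibling of $V$ and a chain of first children below that sibling. These nodes have total weight at most $4\pi_V$. Hence

$$E\sum_v\pi_vB_i(r(v))\le4L\,E\langle B_i\rangle_{\rm root}.$$

Each row is anchored at most once, and the bisection errors sum to at most $m/H\le1$. Thus

$$E\sum_{i\ \rm anchored}|a_i^Tu-\theta_i|\le1+\frac{16L}\iota E\mathcal B.\tag{11}$$

### C.3 The Counters

For a damper, write $\gamma=\beta_\tau/\mu\in[-1,1]$. From (6),

$$\psi_\tau^*(\mu\gamma)=\mu\big(\gamma(\theta_i+\Theta Q/2)+\Theta\gamma^2/2\big),\qquad U_\tau\le\mu\Theta\langle\gamma^2\rangle_{v_\tau}.$$

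So its summand in Lemma 6 is at least

$$\mu\Big\langle\frac\Theta4\big((Q+\gamma)^2-Q^2\big)+\gamma(\theta_i-a_i^Tu)\Big\rangle_{v_\tau}.$$

In expectation, this average may be replaced by its value at the leaf drawn in Step 7.

Fix a pair $(i,d)$. Over a stretch with constant $\Theta$, these values telescope to

$$\mu\big(\Theta Q_{\rm last}^2/4+Q_{\rm last}(\theta_i-a_i^Tu)\big),$$

where $Q_{\rm last}$ is the counter before any reset. We have $|Q_{\rm last}|\le2$, and $|Q_{\rm last}|\ge1$ if the stretch ends in a doubling. There are $O(\log H)$ stretches. The total for the pair is therefore at least

$$\mu(\Theta_{i,d}^{\rm end}-\sigma_i\rho^d)/4-\tilde O(\mu)\,|a_i^Tu-\theta_i|.$$

Sum over the pairs, of which each row has at most $L$. By (11), the expectation is at least

$$\frac\mu4E(\mathcal S-\mathcal M)-\tilde O(\mu)-\tilde O(\mu/\iota)E\mathcal B.$$

The bound on $E\mathcal M$ completes the proof. ∎

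## Appendix D. Proof of Lemma 7

### D.1 The Size of the Gradient Estimates

A sampled row with $p_i<1$ contributes at most $\iota$ to $\|\hat\Delta_v\|$. By Chernoff's bound, the number of such rows exceeds twice its mean plus $\rho^2$ with probability $e^{-\Omega(\rho^2)}$. Outside this event, (7) gives

$$\|\hat\Delta_v\|\le4\sum_ib_i+\iota\rho^2\le8H\rho^{-d}+\rho^{-7}.$$

Because $\pi_t/\pi_v\le\rho^{d-L}$, we then have $\|g_t\|\le L(8H\rho^{-L}+\rho^{-7})\le1$. A union bound and the crude bounds of Section 4 prove the first claim.

### D.2 Decomposing the Noise

Fix a depth $d$, and put $\Lambda=\rho^{12}$. At a node $v$ of this depth, let $\Gamma_v^{\rm old}$ and $\Gamma_v$ be the values of

$$\Lambda\,\mathrm{Id}+\sum_{i\in S_d}a_ia_i^T$$

before and after Step 3. These matrices are used only in the analysis. We can write

$$\nu_v=\sum_{i\in S_d}\gamma_{v,i}a_i+\sum_j\delta_{v,j}e_j,\qquad\gamma_{v,i}=a_i^T\Gamma_v^{-1}\nu_v,\quad\delta_{v,j}=\Lambda e_j^T\Gamma_v^{-1}\nu_v.$$

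Given the history before Step 5, these coefficients have mean zero. Let $o_{v,i}=\theta_i+\Theta Q/2$ be the center of the damper, and let $\Theta_{v,i}$ be its scale. Both $o_{v,i}$ and $c_{v,j}$ are determined before Step 5, so

$$E\,\nu_v^T(\bar z_v-u)=E\Big[\sum_{i\in S_d}\gamma_{v,i}(a_i^T\bar z_v-o_{v,i})+\sum_j\delta_{v,j}(\bar z_{v,j}-c_{v,j})\Big].\tag{12}$$

From the moment of a failure onward, $\nu_v=0$, so those nodes contribute nothing.

### D.3 Second Moments

Let $\chi_i$ indicate that row $i$ is added in Step 3. Given the history before Step 5, $\nu_v$ is a sum of independent mean-zero vectors of norm at most $\iota$. Its covariance is at most

$$\iota^2\sum_i(1-\chi_i)q_ia_ia_i^T.\tag{13}$$

Let $E'$ denote expectation given the history before Step 3, and fix a vector $a$. Under this conditioning, $\Gamma^{(i)}=\Gamma_v-\chi_ia_ia_i^T$ is independent of $\chi_i$. By the Sherman–Morrison formula, $\Gamma_v^{-1}a_i$ is $(\Gamma^{(i)})^{-1}a_i$ times a number in $[1/2,1]$. Consequently,

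$$q_iE'(a^T\Gamma_v^{-1}a_i)^2\le q_iE'\big(a^T(\Gamma^{(i)})^{-1}a_i\big)^2\le4E'\big[\chi_i(a^T\Gamma_v^{-1}a_i)^2\big].$$

For $0\prec Y\preceq Y'$, we have $Y'^{-1}(Y'-Y)Y'^{-1}\preceq Y^{-1}-Y'^{-1}$. Indeed, the difference of the two sides is $(Y^{-1}-Y'^{-1})Y(Y^{-1}-Y'^{-1})$. Summing over $i$ and using (13) therefore gives

$$E'(a^T\Gamma_v^{-1}\nu_v)^2\le4\iota^2\,E'\big[a^T\big((\Gamma_v^{\rm old})^{-1}-\Gamma_v^{-1}\big)a\big].\tag{14}$$

The differences on the right are nonnegative. Over the nodes of depth $d$, they telescope to at most $\|a\|^2/\Lambda$ on every run.

Take $a=\Lambda e_j$. The step size $s_{v,j}$ is known before Step 3 and is at most $s_j^{\rm end}$. Hence

$$E\sum_vs_{v,j}\delta_{v,j}^2\le4\Lambda\iota^2Es_j^{\rm end}=4\rho^{-6}Es_j^{\rm end}.\tag{15}$$

The same argument with $a=a_i$ covers the nodes after the one at which $i$ enters $S_d$. At that node itself, condition on $\chi_i=1$ and include $a_ia_i^T$ in $\Gamma_v^{\rm old}$. Then (14) bounds the second moment of $\gamma_{v,i}$ by $4\iota^2/\Lambda$. Altogether,

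$$E\sum_v\sum_{i\in S_d}\Theta_{v,i}\gamma_{v,i}^2\le\frac{8\iota^2}\Lambda E\sum_{i\in S_d}\Theta_{i,d}^{\rm end}=\frac{8\mu^2}{\rho^2}E\sum_{i\in S_d}\Theta_{i,d}^{\rm end}.\tag{16}$$

On the left, $S_d$ is the set at node $v$; on the right, it is the final set.

### D.4 Uniform Bounds

We use the following case of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). If independent positive semidefinite $n\times n$ matrices have norm at most $1/\Lambda$ and their expectations sum to $\mathrm{Id}$, then their sum is at least $\mathrm{Id}/2$ with probability at least $1-ne^{-\Lambda/8}$.

Let $W=\Lambda\,\mathrm{Id}+\sum_iq_ia_ia_i^T$. Apply the inequality to the matrices $\chi_iW^{-1/2}a_ia_i^TW^{-1/2}$ together with $\Lambda$ copies of $W^{-1}$. It gives $W\preceq2\Gamma_v$, except with probability $ne^{-\Lambda/8}$.

When this holds, (13) shows that $\gamma_{v,i}$ has conditional variance at most $2\iota^2/\Lambda=2\mu^2/\rho^2$. Its summands are at most $\iota/\Lambda\le\mu/\rho^2$ in absolute value. Likewise, $\delta_{v,j}$ has variance at most $2\rho^{-6}$ and summands at most $\rho^{-9}$. By Bernstein's inequality and a union bound,

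$$|\gamma_{v,i}|\le\mu\quad\text{and}\quad|\delta_{v,j}|\le\rho^{-2}\qquad\text{for all }v,i,j,\tag{17}$$

except with probability $H^{O(1)}e^{-\Omega(\rho^2)}$. The exceptional event is negligible by the crude bounds.

### D.5 Absorbing the Noise

Assume (17). Taking $\pm\gamma_{v,i}/\mu$ in the maximum that defines $h_\Theta$ gives

$$|\gamma_{v,i}(a_i^T\bar z_v-o_{v,i})|\le\mu h_{\Theta_{v,i}}(a_i^T\bar z_v-o_{v,i})+\frac{\Theta_{v,i}\gamma_{v,i}^2}{2\mu}.$$

By (16), the row parts of (12), summed over all nodes and depths, contribute at most $E\mathcal H+4\rho^{-2}\mu E\mathcal S$ in absolute value.

If $v$ is regular for $j$, use

$$|\delta_{v,j}(\bar z_{v,j}-c_{v,j})|\le\rho^2s_{v,j}\delta_{v,j}^2+\frac{(\bar z_{v,j}-c_{v,j})^2}{\rho^2s_{v,j}}.$$

By (15) and Lemma 4(b,c), these nodes contribute $\tilde O(1/\rho)E(s_0+\mathcal G_j)$. There are $\tilde O(1)$ other nodes. By (17) and Lemma 4(c), each of them contributes $\tilde O(1/\rho)(s_0+\mathcal G_j)$. Summing over $j$ and using $ns_0\le1$ proves the lemma. ∎
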